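# Three Spare Neurons Remove the Spurious Valleys of ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingo-Enrich and Mroueh (2021) showed that many infinite-width ReLU networks represent the zero function on a bounded set, and proposed that finite networks close to zero may account for mode connectivity. We prove a structure theorem for all such finite networks and deduce an exact connectivity result. Consider the population square loss of a two-layer ReLU network with a skip connection, for an arbitrary target and an arbitrary log-concave input distribution on $\mathbb R^d$. Suppose that the width $n$ is at least $\mathrm{poly}(m,d,1/\epsilon)$, and fix any level above $1+\epsilon$ times the best loss at width $m$. From every network of width $n$ there is a path of non-increasing loss that borrows three neurons, returns them, and ends below that level. Any two networks below that level are connected without exceeding it. Nothing is assumed about the size of the weights, the separation of the neurons, or dropout stability. The number three is optimal: with two spare neurons the statement fails at every width.

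## 1 Introduction

Different solutions of a neural network training problem can often be joined by paths of nearly constant loss (Garipov et al., 2018; Draxler et al., 2018). This phenomenon is called mode connectivity. Its strongest form asks that sublevel sets of the loss be connected, which excludes *spurious valleys*, that is, components from which the optimal loss cannot be approached. For the population loss of ReLU networks, spurious valleys exist at every width (Venturi et al., 2019). Bad local minima occur even for Gaussian inputs and a target that is itself a network, although experiments suggest that making the trained network wider than the target helps (Safran and Shamir, 2018).

In function space the problem is convex, and the only obstruction is lack of room. The segment from a network $F$ of width $n$ to a better network $G$ of width $m$ never rises above the loss of $F$, but it needs $n+m$ neurons. Domingo-Enrich and Mroueh (2021) proposed a functional explanation of mode connectivity. They constructed an infinite-dimensional space of parameter measures that represent zero on a ball, and noted that their discretizations can be added to a solution at little cost. They left open whether this idea leads to a theorem. Adding such a discretization also takes many new neurons.

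We ask how much room is really needed. One unused neuron allows the loss to decrease, but then it is no longer unused, and the descent may stop in another valley. To continue, the decrease must pay for freeing neurons elsewhere. We show that both the gain and the cost are governed by the network $G-F$, whose norm may be tiny compared with its weights.

**Contributions.** The results hold for every log-concave input distribution. This includes Gaussians and the uniform distribution on any bounded convex open set.

- We show that the norm of a finite network controls the total weight of its small isolated clusters of neurons, with a loss that is only polylogarithmic in the width (Theorem 1).
- We deduce two estimates. A neuron of $F$ can be freed while moving $F$ by about $\|F-G\|/\sqrt n$ (Theorem 2). At a critical point, three new neurons close a fraction $1/\mathrm{poly}(m,d,\log n)$ of the gap to the best network of width $m$ (Theorem 3).
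- Our main result is that, for $n\ge(md/\epsilon)^C$, three spare neurons give monotone descent and exact connectivity at all levels above $1+\epsilon$ times the best loss at width $m$ (Theorem 4). If the target has width $m$, this covers every positive level. Two spare neurons do not suffice for Theorem 4 at any width (Proposition 2).

**Additional related work.** The use of an idle neuron to find descent appears in Haeffele and Vidal (2017) and Bach (2017). Safran et al. (2021) give conditions under which splitting a neuron turns a local minimum into a saddle. Liang et al. (2018) remove bad local minima by adding an exponential neuron and a penalty. These results do not connect the sublevel sets of the original loss.

Balancing an insertion against a deletion is familiar in sparse optimization under restricted strong convexity (Shalev-Shwartz et al., 2010), a property that ReLU neurons lack. Chen et al. (2021, 2023) replace clusters of similar neurons by small networks in learning algorithms for Gaussian inputs. Discontinuous limits of ReLU networks are used by Dereich et al. (2024) to prove existence of minimizers, and our compactness step follows that idea.

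## 2 Framework

### 2.1 Notation

Let $d\ge2$ and let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $B_r$ for the Euclidean ball of radius $r$ about the origin. For an affine function $a$, let $[a]$ be the Euclidean norm of its $d+1$ coefficients in the coordinates in use, and set $\Delta(a,a')=\min_{t\in\mathbb R}[a-ta']$.

A network of width $n$ is a function
$$F_\theta=a+\sum_{i=1}^n c_i(\ell_i)_+,\qquad c_i\in\mathbb R,\quad a,\ell_i\text{ affine}.$$
The parameters range over the whole Euclidean space $\Theta_n$. The term $a$ is the skip connection, as in Domingo-Enrich and Mroueh (2021). Since $t_+=(t+|t|)/2$, a diffeomorphism of $\Theta_n$ lets us write the neurons as $c_i|\ell_i|$, and we do so from now on.

A neuron is *idle* if $c_i=0$. We regard $\Theta_n$ as a subset of $\Theta_{n+3}$ by appending idle neurons. A neuron can be moved to an idle slot without changing $F_\theta$, by copying its inner weights and then transferring its outer weight.

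For a target $f\in L^2(\mu)$ and $m\ge1$, put
$$\mathcal L(\theta)=\|F_\theta-f\|^2,\qquad \mathcal L_m^*=\inf_{\Theta_m}\mathcal L .$$
For noisy labels with regression function $f$, this is the excess risk.

The letters $c,C$ denote positive absolute constants that may change from line to line. With $k_0$ a large absolute constant, set
$$k=k_0+d+m+\lceil\log n\rceil .$$
We write $A\lesssim B$ for $A\le k^CB$. Every network below has at most $e^k$ terms.

### 2.2 Existing connectivity results

Exact connectivity is known for finite data sets when the width is at least of the order of the sample size (Venturi et al., 2019; Nguyen, 2019). Şimşek et al. (2021) show that one extra neuron connects the permuted copies of a zero-loss network.

For the population loss at positive levels, the known bounds allow an additive barrier. Freeman and Bruna (2017) obtain a barrier $O(n^{-1/d})$ with bounded inner weights and an $\ell^1$ penalty on the outer weights. Baturin (2026) derives barrier bounds from approximation rates in a similarly constrained setting. Kuditipudi et al. (2019) assume dropout or noise stability, and Shevchenko and Mondelli (2020) prove dropout stability for wide networks trained by stochastic gradient descent. We borrow from Freeman and Bruna the plan of passing through a narrow network.

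### 2.3 Gates and the distance between neurons

A *gate* is a function $z\operatorname{sgn}\ell$, where $z,\ell$ are affine and $\ell\neq0$. The neuron $c|\ell|$ is the gate with $z=c\ell$. Every gate is the $L^2$ limit of $|T\ell+z|-|T\ell|$ as $T\to\infty$. A *gated network* is an affine function plus a finite sum of gates.

For nonzero affine functions define
$$D(\ell,\ell')=\min\{\mu(\ell\ell'<0),\ \mu(\ell\ell'>0)\},\qquad p(\ell)=D(\ell,1).$$
Then $D$ is a pseudometric, and $p(\ell)$ is the mass of the smaller side of $\{\ell=0\}$. We call $\ell,\ell'$ *co-oriented* if $\mu(\ell\ell'<0)<1/2$. A family of diameter less than $1/4$ can be co-oriented, uniquely up to a common sign. Replacing $(z,\ell)$ by $(-z,-\ell)$ does not change a gate.

## 3 Finite-width networks that are close to zero

**Adapted coordinates.** Let $p=p(\ell)>0$, and choose the sign of $\ell$ so that $\int\ell\,d\mu\le0$. By continuity there is $h_0\in(0,\infty]$ such that $\ell$ has mean zero under $\mu$ conditioned on $\{\ell>-h_0\}$. Affine coordinates $x=(x_1,y)$ are *adapted to $\ell$* if this conditional law is isotropic and $\ell$ is a positive multiple of $x_1$.

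For an affine function $z=\alpha x_1+z_0(y)$, define its energy at scale $s>0$ by
$$\mathcal E(z,\ell,s)=s\Big(\frac{s|\alpha|}{p}+[z_0]\Big)^2 .$$
It measures the squared norm of $z$ on a slab of mass $s$ around the hyperplane. It increases with $s$, and $\mathcal E(z,\ell,ts)\le t^3\mathcal E(z,\ell,s)$ for $t\ge1$.

**Isolated clusters.** Let $\Gamma=k^{C_0}$, where the absolute constant $C_0$ is fixed in Lemma 2, and let $K=\Gamma^{20}$. Consider a gated network $\nu=a+\sum_i z_i\operatorname{sgn}\ell_i$. A set of indices $Q$, with a distinguished member $\ell_Q$, is *isolated at scale $s>0$* if:

1. $D(\ell_i,\ell_Q)\le ks$ for all $i\in Q$;
2. $D(\ell_i,\ell_j)\ge s$ for all $i\in Q$ and $j\notin Q$;
3. at most $k$ indices satisfy $D(\ell_j,\ell_Q)\le Ks$, and $Ks\le p(\ell_Q)$.

We co-orient the members of $Q$ and put $z_Q=\sum_{i\in Q}z_i$.

**Theorem 1.** *Let $\nu$ be a gated network with at most $e^k$ terms. For any family of disjoint sets $Q$, isolated at scales $s_Q$,*
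$$\sum_Q\mathcal E(z_Q,\ell_Q,s_Q)\lesssim\|\nu\|^2 .$$

Null measures show that distant neurons can cancel exactly at infinite width. Theorem 1 says that at finite width such cancellation cannot hide the kink and the jump carried by an isolated cluster. It is in the spirit of Ingham's (1936) inequality for exponential sums and of Alexander's (1990) discrepancy bound for half-spaces.

The energy also controls the cost of moving a cluster. We measure this cost in a norm that records how well a function splits into networks of width three:
$$\operatorname{cor}(\varphi)=\sup\{\langle\varphi,h\rangle: h\text{ has width }3,\ \|h\|\le1\},\qquad \|g\|_*=\sup\{\langle\varphi,g\rangle:\operatorname{cor}(\varphi)\le1\}.$$
We have $\|g\|\le\|g\|_*$, with equality when $g$ has width three. The triangle inequality for $\|\cdot\|_*$ holds for series that converge in $L^2(\mu)$.

**Proposition 1.** *Let $\ell,\ell'$ be co-oriented, with $D(\ell,\ell')\le r$ and $0<r\le p(\ell)/\Gamma^2$. Let $z$ be affine.*

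*(a) $\|z(\operatorname{sgn}\ell-\operatorname{sgn}\ell')\|_*^2\lesssim\mathcal E(z,\ell,r)$.*

*(b) If $z=c_1\ell+c_2\ell'$, then $\|c_1|\ell|+c_2|\ell'|-z\operatorname{sgn}\ell\|^2\lesssim\mathcal E(z,\ell,r)$.*

*(c) There is an affine $a$ with $\|z\operatorname{sgn}\ell-a\|_*^2\lesssim\mathcal E(z,\ell,p(\ell))$.*

Both results are proved in Appendix A.

## 4 Removing and adding neurons

The first consequence is that a network close to a narrower one has a neuron that is cheap to remove.

**Theorem 2.** *Let $n\ge40m$ and $\theta\in\Theta_n$. Suppose that $\|F_\theta-G\|\le\delta$, where $\delta>0$ and $G$ has width $m$. There is a path $\theta_t$ in $\Theta_n$ from $\theta$ to a point with an idle neuron such that*
$$\sup_t\|F_{\theta_t}-F_\theta\|\lesssim\delta/\sqrt n .$$

For a finite set $S$ of nonzero affine functions, let $\mathcal V_S$ be the span of all affine functions and all gates $z\operatorname{sgn}\ell$ with $\ell\in S$. At a critical point of $\mathcal L$, the network is the orthogonal projection of $f$ onto $\mathcal V_S$, where $S$ lists its nonzero neurons.

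**Theorem 3.** *Let $|S|\le n$, and let $F$ be the orthogonal projection of $f$ onto $\mathcal V_S$. Then*
$$\|f-F\|^2-\mathcal L^*_m\lesssim\operatorname{cor}(f-F)^2 .$$

The right-hand side is the largest decrease in loss available from adding three neurons. The essential point is that the constant is only polylogarithmic in $n$. For large $n$, the gain in Theorem 3 therefore exceeds the cost in Theorem 2. The proofs are in Appendix B.

Theorem 3 also gives a sparse approximation bound. Repeatedly add to $S$ the neurons of a nearly best correlated network of width three, and project again. For $\epsilon\le1/3$, the gap to $\mathcal L_m^*$ shrinks by a factor $\epsilon$ within $(md\log(1/\epsilon))^C$ steps, whatever the weights needed to approach $\mathcal L_m^*$.

## 5 Three spare neurons connect the sublevel sets

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mu$ be log-concave, $f\in L^2(\mu)$, $0<\epsilon\le1$, $n\ge(md/\epsilon)^C$ and $\lambda>(1+\epsilon)\mathcal L^*_m$.*

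*(i) From every $\theta\in\Theta_n$ there is a continuous path in $\Theta_{n+3}$ along which $\mathcal L$ is non-increasing, and which ends at a point of $\Theta_n$ with loss less than $\lambda$.*

*(ii) Any two points of $\Theta_n$ with loss at most $\lambda$ are joined by a continuous path in $\Theta_{n+3}$ along which the loss is at most $\lambda$.*

Taking $\mathcal L_m^*=0$ and $\lambda=\mathcal L(\theta)$ gives the teacher-student case.

**Corollary 1.** *Let $f$ be any network of width $m$, and let $n\ge(md)^C$. Every $\theta\in\Theta_n$ of positive loss is joined to the teacher by a path in $\Theta_{n+3}$ on which the loss never exceeds $\mathcal L(\theta)$.*

Since $a=a_+-(-a)_+$, part (ii) also holds for networks without a skip connection, with five spare neurons. In our model the number three cannot be lowered.

**Proposition 2.** *Let $\mu$ be uniform on $[-1,1]^d$. For every $n$ and every $\epsilon\in(0,1)$ there are a target $f$ and a point $\theta\in\Theta_n$ with the following properties. We have $\mathcal L_3^*\le\epsilon$ and $\mathcal L(\theta)=1$, and every path from $\theta$ in $\Theta_{n+2}\cap\{\mathcal L\le1\}$ stays in $\{\mathcal L\ge1-\epsilon\}$.*

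The path in Theorem 4 has three stages. It first descends at width $n$ until the network is nearly critical. It then switches on the three neurons of Theorem 3, and at the same time spends part of the gain on freeing $m+3$ old neurons. Finally it uses this room to move straight toward a good network of width $m$. The details, and the proof of Proposition 2, are in Appendix C.

## 6 Conclusion

The functional view of mode connectivity can be made rigorous at finite width. The structure of networks that are close to zero shows that, after polynomial overparameterization, exactly three spare neurons are needed to remove the spurious valleys above the level of a narrower network.

The result concerns the existence of paths. It does not say that gradient descent follows them, or that the three neurons can be found efficiently, and we have not optimized the exponent $C$. Two questions remain: whether a width nearly linear in $m$ suffices in Theorem 4, and whether spare neurons are needed at all when the target has width exactly $m$.

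## A Proofs of Section 3

### A.1 Preliminaries

**Lemma 1** (Lovász and Vempala, 2007, Section 5; Kannan et al., 1995, Theorem 4.1). *Let $X$ have an isotropic log-concave density $\varphi$ on $\mathbb R^d$. Then $\varphi\ge e^{-Cd}$ on $B_{1/9}$, $\varphi\le e^{Cd^2}$ everywhere, and $\mathbb P(|X|>t\sqrt d)\le e^{1-t}$. Every half-space containing the origin has probability at least $1/e$. Orthogonal projections of $X$ are isotropic and log-concave.*

*If the uniform law on a symmetric convex body $M$ has covariance $AA^\top$, then $AB_1\subseteq M\subseteq(d+1)AB_1$.*

In particular, the one- and two-dimensional marginals of $\varphi$ are at most $C$ everywhere and at least $c$ on $B_{1/9}$.

Write the density of $\mu$ as $e^{-V}$, with $V$ convex and lower semicontinuous. For $x$ in the interior of the support, let
$$M(x)=\{u:\ V(x+u)\le V(x)+1,\ \ V(x-u)\le V(x)+1\}.$$
This symmetric convex body is a version of the region of Macbeath (1952). Let $A_x$ be the square root of its covariance matrix. When we change coordinates, we regard $A_x$ as a linear map from a fixed Euclidean space to the input space.

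**Lemma 2.** *There is an absolute constant $C_0\ge5$ such that the following hold with $\Gamma=k^{C_0}$, in coordinates adapted to $\ell$. Here $p=p(\ell)$ and $v$ denotes an affine function of $y$.*

*(a) We have $\int_{x_1>0}(1+|x|)^2d\mu\le\Gamma p$. If $[v]\le2/\Gamma$ and $0<\varrho\le2/\Gamma$, then*
$$\int_{|x_1+v(y)|\le\varrho(1+|y|)}(1+|y|)^2\,d\mu\le\Gamma p\varrho .$$

*(b) For every nonzero affine $\ell'$,*
$$c\,\Delta(x_1,\ell')\le\min\{D(\ell,\ell')/p,\,1\}\le\Gamma\Delta(x_1,\ell').$$

*(c) For $0<w\le1/\Gamma$ there is a set $\mathcal G\subseteq\{|x_1|\le w\}$ with $\mu(\mathcal G)\ge cpw$, on which $|x|\le\Gamma$ and the singular values of $A_x$ lie in $[1/\Gamma,\Gamma]$. For $v\ne0$ and $\vartheta\le1/2$,*
$$\mu\{x\in\mathcal G:|v(y)|\le\vartheta[v]\}\le\Gamma\vartheta pw .$$

*Proof.* Let $\Omega$ be the half-space that defines the coordinates, and let $P=\mu(\Omega)$. By Lemma 1, $p\le P\le ep$. Normalize $V$ so that $d\mu=Pe^{-V}dx$. Then $\Omega\supseteq\{x_1>-1/9\}$, $V\ge-Cd^2$ on $\Omega$, and $V\le Cd$ on $B_{1/9}$.

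Suppose that $x\in\Omega$ and $V(x)\le V(0)+1$. By convexity, $V\le Cd$ on $x/2+B_{1/18}$, so this ball has conditional probability at least $e^{-Cd^2}$. The tail bound gives $|x|<L_0:=Cd^3$. Convexity along rays from the origin now yields
$$V(x)\ge\frac{|x|}{L_0}-Cd^2\quad\text{on}\quad W=\Big\{x_1\ge-\frac{1+|x|}{20L_0}\Big\}.\tag{1}$$
Indeed, a point $x\in W$ lies in $\Omega$ if $|x|\le L_0$, and otherwise $L_0x/|x|$ lies in $\Omega$.

Choose $L_1=Cd^6\ge L_0$ so that $\int_{|y|>L_1}(1+|y|)^3e^{Cd^2-|y|/L_0}dy\le1$, and put $\tau=1/(100L_1)$. We prove the estimates for $[v],\varrho,w\le2\tau$. We then take $\Gamma$ larger than $1/\tau$ and all implied constants.

(a) The first bound follows from isotropy. In the second, the region of integration lies in $W$. By (1), its part with $|y|>L_1$ contributes at most $2P\varrho$. The remaining part lies in $\Omega$ and in a slab of width $\lesssim\varrho$, so the bound on one-dimensional marginals applies.

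(b) Normalize $\ell'=\alpha x_1+v$ by $[\ell']=1$, so that $\Delta(x_1,\ell')=[v]$. If $[v]\le\tau$, the signs of $x_1$ and $x_1+v/\alpha$ differ only where $|x_1|\le2[v](1+|y|)$, and (a) gives the upper bound. If $[v]>\tau$, the upper bound is trivial.

For the lower bound, rotate so that $v$ depends only on $y_1$. For at least half of the values $|y_1|\le1/20$ we have $|v|\ge c[v]$. For these values and $|x_1|<c[v]$, the sign of $\ell'$ does not depend on $x_1$. The lower bound on two-dimensional marginals shows that both $\{\ell\ell'>0\}$ and $\{\ell\ell'<0\}$ have mass at least $cP[v]$.

(c) The slab $\Sigma=\{|x_1|\le w\}$ has mass at least $cPw$. Let $t=c_1/d^2$, with $c_1$ a small absolute constant. For $x\in\Sigma$ and $u\in B_{1/9}$, convexity gives
$$V((1-t)x+tu)\le V(x)+Cc_1.\tag{2}$$
Thus $q(x)=e^{V(x)-V((1-t)x)}$ is at least $1-Cc_1$. Since $(1-t)\Sigma\subseteq\Sigma$, the $\mu$-average of $q$ on $\Sigma$ is at most $(1-t)^{-d}\le1+Cc_1$. Hence $q\le2$ on three quarters of the mass of $\Sigma$.

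By (1), the part of $\Sigma$ where $V>T$ has mass at most $Pw\,e^{Cd^2-T/2}$. For a suitable $T=Cd^2$ this is at most $\mu(\Sigma)/4$. Put
$$\mathcal G=(1-t)\{x\in\Sigma:\ q(x)\le2,\ V(x)\le T\}.$$
A change of variables gives $\mu(\mathcal G)\ge cPw$.

Let $x'=(1-t)x\in\mathcal G$. Since $V(x)\le V(x')+\log2$, (2) shows that $B_{t/9}\subseteq M(x')$. Also $V(x')\le T+1$, so $|x'|\lesssim1$ by (1). If $u\in M(x')$, one of the points $x'\pm u$ lies in $W$ and has $V\le T+2$, so $|u|\lesssim1$. Lemma 1 now bounds the singular values of $A_{x'}$.

Finally, if $|\nabla v|(1+\sup_{\mathcal G}|x|)\le[v]/4$, then $|v|>[v]/2$ on $\mathcal G$. Otherwise $|\nabla v|\gtrsim[v]$, and the last claim follows from the upper bound on two-dimensional marginals. ∎

**Lemma 3.** *Let $X\sim\mu$. Let $Y$ be independent of $X$, with a radially non-increasing density supported in $B_\varrho$, where $\varrho\le c/d^2$. Then $\mathbb E\,g(X+A_XY)^2\le C\|g\|^2$ for every $g$.*

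*Proof.* Let $x'=x+\varrho u$ with $u\in M(x)$. By convexity, $|V(x')-V(x)|\le\varrho$. For $u'\in M(x)$,
$$V(x'\pm(1-\varrho)u')\le V(x)+1\le V(x')+1+\varrho .$$
It follows that $(1-2\varrho)M(x)\subseteq M(x')$. Then $x\in x'+2\varrho M(x')$, and the same argument gives $(1-4\varrho)M(x')\subseteq M(x)$. So the two covariance matrices agree up to factors $1\pm Cd\varrho$.

If $w(|\cdot|)$ is the density of $Y$, the density of $X+A_XY$ at $x'$ is therefore at most
$$e^{\varrho-V(x')}(1+Cd\varrho)^d\int\frac{w\big((1-Cd\varrho)|A_{x'}^{-1}(x'-x)|\big)}{\det A_{x'}}\,dx\le Ce^{-V(x')}.\qquad∎$$

### A.2 Proof of Proposition 1

Use coordinates adapted to $\ell$. For affine functions $v,u$ of $y$, put $J(v)=|x_1+v|$ and
$$T(v,u)=J(v+u)-J(v)-u\operatorname{sgn}(x_1+v).$$
Telescoping the difference quotients gives, in $L^2(\mu)$,
$$T(v,u)=\sum_{j\ge0}2^j\big(J(v+2^{-j}u)-2J(v+2^{-j-1}u)+J(v)\big).$$
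The $j$th term has width three. It is bounded by $|u(y)|$ and vanishes unless $|x_1+v|\le2^{-j}|u(y)|$. By Lemma 2(a),
$$\|T(v,u)\|_*\lesssim p^{1/2}[u]^{3/2}\qquad\text{if }[v],[u]\le2/\Gamma.\tag{3}$$

By Lemma 2(a), (b), we may rescale by positive factors so that $\ell=x_1$ and $\ell'=x_1+v$, with $[v]\le\varrho:=\Gamma r/p\le1/\Gamma$. Write $z=\alpha x_1+z_0$. Direct expansion gives
$$z(\operatorname{sgn}\ell-\operatorname{sgn}\ell')=\alpha T(v,-v)+z_0(\operatorname{sgn}\ell-\operatorname{sgn}\ell'),$$
$$u(\operatorname{sgn}\ell-\operatorname{sgn}\ell')=T(v,u-v)-T(0,u)-T(v,-v).$$
If $z_0\ne0$, take $u=\varrho z_0/[z_0]$. By (3), the norm in (a) is $\lesssim(p\varrho)^{1/2}(\varrho|\alpha|+[z_0])$, as required.

The function in (b) is $c_2T(0,v)$, and $[z_0]=|c_2|[v]$. So (b) also follows from (3).

For (c), take $a=-z$. The function $x_1(\operatorname{sgn}x_1+1)$ has width one and norm $\lesssim p^{1/2}$. For $[u]=1/\Gamma$, the function
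$$u(\operatorname{sgn}x_1+1)+T(0,u)=2(x_1+u)_+-2(x_1)_+$$
has width two and norm $\lesssim p^{1/2}$, by Lemma 2(a) and (3). Using (3) once more gives $\|z(\operatorname{sgn}x_1+1)\|_*\lesssim p^{1/2}(|\alpha|+[z_0])$. ∎

### A.3 Proof of Theorem 1

We prove a local inequality in a Gaussian window and then average it over windows. Throughout this subsection,
$$R=k^4,\qquad\zeta=e^{-k^3},\qquad\kappa=\Gamma^{-7},$$
and $\gamma$ is the standard Gaussian measure. The letter $M$ denotes a quantity of the form $e^{Ck^2}$ that may change from line to line.

If $z$ is affine on $\mathbb R$ and $\psi$ is smooth with compact support, integration by parts gives
$$\int z(t)\operatorname{sgn}(t-t_0)\,\psi''(t)\,dt=2(z'\psi-z\psi')(t_0).\tag{4}$$

The first lemma deals with arbitrarily large weights. Let $g$ be a gated network with at most $e^k$ terms. Absorb the terms with constant $\ell_i$ into the affine part, and normalize $|\nabla\ell_i|=1$. *Link* $i$ and $j$ if $[\ell_i-\ell_j]\le\zeta$ or $[\ell_i+\ell_j]\le\zeta$. In each connected component $I$ choose a member $\ell_I$, orient the others so that $[\ell_i-\ell_I]\le e^k\zeta$, and put $z_I=\sum_{i\in I}z_i$.

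Call $I$ *active* if one of its hyperplanes meets $B_{4R}$. Let $\tilde g$ be obtained from $g$ by replacing the terms of each active component by the single gate $z_I\operatorname{sgn}\ell_I$. The other components are affine on $B_{4R}$.

**Lemma 4.** *Let $N_g^2=\int_{B_{10R}}g^2\,dx$. Then $[z_I]\le M\zeta^{-3/2}N_g$ for every active $I$, and*
$$\int_{B_{2R}}|g-\tilde g|\,dx\le M\zeta^{1/2}N_g .$$

*Proof.* Fix an active $I$. Use orthonormal coordinates $(t,y)$ with $t=\ell_I$, centered at the point of $\{\ell_I=0\}$ nearest to the origin. On each line with $|y|\le1$, a member $i$ changes sign at a point $t_i(y)$ with $|t_i(y)|\le M\zeta$.

For $j\notin I$, the affine function $y\mapsto\ell_j(t_i(y),y)$ equals $\ell_j-\alpha\ell_i$ for some $\alpha$. Its coefficient norm is at least $\zeta/M$. Otherwise, comparing gradients would give $\big||\alpha|-1\big|\le\zeta/M$, and $j$ would be linked to $i$.

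An affine function of coefficient norm one has absolute value at most $\vartheta$ on at most a fraction $M\vartheta$ of the unit ball. A union bound and Markov's inequality therefore show that at least half of these lines have two properties:

- every zero of a non-member is at distance at least $\zeta/M$ from every $t_i(y)$;
- $\int_{-1}^1g(t,y)^2dt\le MN_g^2$.

On such a line choose a smooth $\chi$, supported in $|t|\le M\zeta$, that equals $1$ near the $t_i(y)$ and $0$ near the other zeros. We can arrange $|\chi^{(l)}|\le M\zeta^{-l}$ for $l\le2$. Applying (4) with $\psi=\chi$ and $\psi=t\chi$ gives
$$|\partial_tz_I|\le M\zeta^{-3/2}N_g,\qquad|z_I(0,y)|\le M\zeta^{-1/2}N_g .$$
The second bound holds on half of the unit ball. It therefore holds for the coefficients of $z_I(0,\cdot)$, with a larger $M$. This proves the first claim.

On $B_{4R}$ we have $g=\tilde g$ outside a union $E$ of at most $e^k$ slabs of width $M\zeta$. Choose $\varrho=M\zeta$ so that $E$ covers at most half of any ball of radius $\varrho$.

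Let $x\in B_{2R}$ and $|x-x'|\le\varrho$. Each active gate either has the same sign at $x$ and $x'$, or has $|\ell_I|\le\varrho$ at both points. In both cases, the two bounds above show that it changes by at most $M\zeta^{-1/2}N_g$. Averaging over $x'\notin E$, we get
$$|\tilde g(x)|\le\frac{2}{\operatorname{vol}B_\varrho}\int_{x+B_\varrho}|g|+M\zeta^{-1/2}N_g .$$
The set $E\cap B_{2R}$ has volume at most $M\zeta$. Integrating $|g|+|\tilde g|$ over it and using the Cauchy–Schwarz inequality proves the second claim. ∎

Now use coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$, and let $Z=\{|t|\le1,\ |\xi|\le R\}$. For $\psi\in C_c^\infty(-1,1)$ define
$$T_\psi(g)=\int_Zg(t,\xi)\,\psi''(t)\,dt\,d\gamma(\xi).$$
This functional vanishes on affine functions. Call an affine function $\alpha t+\beta\cdot\xi+\beta_0$ *steep* if $\beta\ne0$ and $|\alpha|\le|\beta|$.

**Lemma 5.** *Suppose that $\psi$ is orthogonal to all polynomials of degree at most $R$. If $\ell$ is steep, $z$ is affine and $q$ is bounded and measurable, then*
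$$|T_\psi(z\,q(\ell))|\le C2^{-R}[z]\,\|q\|_\infty\|\psi''\|_\infty .$$

*Proof.* Removing the restriction $|\xi|\le R$ causes an error within the stated bound, since $\gamma(|\xi|>R)\le2^{d/2}e^{-R^2/4}$.

Let $H(t)=\int z\,q(\ell)\,d\gamma(\xi)$. Translate $\xi$ by $t\alpha\beta/|\beta|^2$. This moves the dependence on $t$ from $q$ to $z$ and the Gaussian density. Hence $H$ is entire, and $|H(t)|\le C[z]\|q\|_\infty$ for complex $|t|\le2$. By Cauchy's estimates, $H$ is within $C2^{-R}[z]\|q\|_\infty$ of a polynomial of degree $R$ on $[-1,1]$. The function $\psi''$ annihilates that polynomial. ∎

Let $\nu$ be a gated network in the variable $u\in\mathbb R^d$. Given a unit vector $\omega$ and numbers $|b|\le1$ and $0<h\le1$, write $u=(b+ht)\omega+\xi$ with $\xi\perp\omega$. We call $(\omega,b,h)$ a *frame* for a nonempty set of indices $Q$ if there is a set $Q^+\supseteq Q$ of at most $k$ indices such that:

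- **(F1)** $\Delta(\omega\cdot u-b,\ell_j)\ge4Rh$ for $j\notin Q^+$, where $\Delta$ is computed in the variable $u$.
- **(F2)** For each $j\in Q^+$ there is a number $\tau_j$ such that a multiple of $\ell_j$ differs from $t-\tau_j$ by at most $\kappa|\tau_j|/2$ on $Z$. The multiple is positive if $j\in Q$.
- **(F3)** For $i\in Q$ we have $|\tau_i|\le1/2$, and $|\tau_i-\tau_j|\ge10\kappa$ for all $j\in Q^+\setminus Q$.

Put $z_Q=\sum_{i\in Q}z_i$ and $e_Q^2=z_Q(b\omega)^2+h^2(\partial_\omega z_Q)^2$. Let $U$ follow the equal mixture of the uniform law on $B_{11R}$ and of $\gamma$ conditioned on $B_{11R}$.

**Lemma 6.** *Let $\nu$ have at most $e^k$ terms. Consider disjoint sets $Q$ with frames $(\omega_Q,b_Q,h_Q)$ such that*
$$\Delta(\omega_Q\cdot u-b_Q,\ \omega_{Q'}\cdot u-b_{Q'})\ge4Rh_Q\qquad\text{for all }Q\ne Q'.\tag{5}$$
*Then $\sum_Qh_Qe_Q^2\lesssim\mathbb E\,\nu(U)^2$.*

*Proof. Step 1: the other hyperplanes.* Fix $Q$ and its frame. For $j\notin Q^+$, the function $\ell_j$ is steep or has no zero in $Z$. This is clear if $\ell_j$ does not depend on $t$. Otherwise normalize it as $ht+\beta\cdot\xi+\beta_0$. By (F1), either $|\beta|\ge h$ or $|\beta_0|>3Rh$, which gives the two alternatives.

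For $j\in Q^+$, (F2) shows that the zeros of $\ell_j$ in $Z$ satisfy $|t-\tau_j|\le\kappa$. There are none if $|\tau_j|>2$.

*Step 2: a test function.* Choose smooth functions $\chi_0,\chi_1$ with values in $[0,1]$, compact support in $(-1,1)$, and first two derivatives $O(\kappa^{-2})$, as follows.

- The function $\chi_0$ equals $1$ within $2\kappa$ of the points $\tau_i$, $i\in Q$, and is supported within $3\kappa$ of them.
- The function $\chi_1$ vanishes within $2\kappa$ of all $\tau_j$, $j\in Q^+$, and equals $1$ outside a subset of $[-1,1]$ of length at most $Ck\kappa$.

A polynomial $\pi$ of degree at most $R$ satisfies $\|\pi\|_\infty\le(R+1)\|\pi\|_2$ on $[-1,1]$. Hence $\int\chi_1\pi^2\ge\frac12\int\pi^2$. So for each unit vector $(\lambda_0,\lambda_1)$ there is such a $\pi$, with $\|\pi\|_2\le C$, for which
$$\psi=\chi_0\cdot(\lambda_0+\lambda_1t)-\chi_1\pi$$
is orthogonal to all polynomials of degree at most $R$. Markov's inequality for polynomials gives $\|\psi''\|_\infty\lesssim1$.

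*Step 3: evaluation.* Let $g$ be $\nu$ written in the variables $(t,\xi)$, and apply Lemma 4 to $g$.

Suppose that $j$ is linked to some $i\in Q$. Then a multiple of $\ell_j$ is within $\kappa/2$ of $t-\tau_i$ on $Z$. So $\ell_j$ is not steep and has a zero in $Z$ within $\kappa/2$ of $\tau_i$. Step 1 and (F3) force $j\in Q$. Thus $Q$ is a union of active components.

By (4), the contribution of these components to $T_\psi(\tilde g)$ is
$$2\gamma(|\xi|\le R)\,\big(\lambda_0\,h\,\partial_\omega z_Q-\lambda_1z_Q(b\omega)\big).$$
We choose $(\lambda_0,\lambda_1)$ so that this is at least $e_Q$. Every other gate of $\tilde g$ contributes zero, or is an active steep gate covered by Lemma 5. Therefore
$$e_Q\le|T_\psi(g)|+M\big(\zeta^{1/2}+2^{-R}\zeta^{-3/2}\big)N_g\le|T_\psi(g)|+e^{-k^3/3}N_g .$$
Since $h_QN_g^2\le\int_{B_{11R}}\nu^2du$, the error terms contribute at most $\mathbb E\,\nu(U)^2$ to $\sum_Q h_Qe_Q^2$.

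*Step 4: orthogonality.* In the variable $u$ we have $T_\psi(g)=\int\nu\,\Phi_Q\,d\gamma$, where
$$\Phi_Q(u)=q_Q(\omega\cdot u)\,\mathbf 1_{|\xi|\le R},\qquad q_Q(s)=\sqrt{2\pi}\,e^{s^2/2}\,h^{-1}\psi''\Big(\frac{s-b}{h}\Big).$$
The function $\Phi_Q$ is supported in $B_{11R}$. Also $\|q_Q\|_\infty\lesssim1/h$ and $\int\Phi_Q^2\,d\gamma\lesssim1/h$.

Take $Q'\ne Q$ with frame $(\omega',b',h')$ and $h'\ge h$. Removing the indicator from $\Phi_{Q'}$ changes $\int\Phi_Q\Phi_{Q'}\,d\gamma$ by $\lesssim2^{-R}(hh')^{-1/2}$. What remains is $T_\psi(q_{Q'}(\omega'\cdot u))$. In the frame of $Q$, write
$$\omega'\cdot u-b'=(\omega\cdot\omega')ht+\beta\cdot\xi+\beta_0 .$$
By (5), $|\beta|+|\beta_0|\ge4Rh'$. If $|\beta|\ge h$, this function is steep, and Lemma 5 gives the bound $\lesssim2^{-R}/h'$. If $|\beta|<h$, its absolute value exceeds $h'$ on $Z$, and the integral is zero.

So the Gram matrix of the functions $h_Q^{1/2}\Phi_Q$ has diagonal entries $\lesssim1$ and off-diagonal entries $\lesssim2^{-R}$. It has at most $e^k$ rows, so its operator norm is $\lesssim1$. It follows that
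$$\sum_Qh_Q\Big(\int\nu\,\Phi_Q\,d\gamma\Big)^2\lesssim\int_{B_{11R}}\nu^2\,d\gamma\le 2\,\mathbb E\,\nu(U)^2.\qquad∎$$

***Proof of Theorem 1.*** Draw an arrow from $Q$ to $Q'\ne Q$ if $D(\ell_Q,\ell_{Q'})\le Ks_Q$. Out-degrees are at most $k$, so the underlying graph can be colored with $2k+1$ colors. Treating each color separately, we may assume that there are no arrows.

Fix $Q$, use coordinates adapted to $\ell_Q$, and put $p=p(\ell_Q)$ and $\sigma=s_Q/p\le1/K$. Let $Q^+$ consist of the indices $j$ for which $\ell_j$ is a multiple of $x_1+v_j(y)$ with $[v_j]<K\sigma/\Gamma$. Lemma 2(a), (b) give the following facts.

- Every $j\in Q^+$ has $D(\ell_j,\ell_Q)<Ks_Q$. In particular $|Q^+|\le k$.
- Every $j\notin Q^+$ has $\Delta(x_1,\ell_j)\ge K\sigma/(2\Gamma)$.
- Every $i\in Q$ lies in $Q^+$, with a positive multiple and $[v_i]\le\Gamma\sigma$.
- For $i\in Q$ and $j\in Q^+\setminus Q$ we have $s_Q\le D(\ell_i,\ell_j)\le\Gamma p\,[v_i-v_j]$. Hence $[v_i-v_j]\ge\sigma/\Gamma$.

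Write $z_Q=\alpha x_1+z_0$. Let $\eta=\Gamma^{-11}$ and apply Lemma 2(c) with $w=\eta/\Gamma$. Let $\mathcal G_Q$ be the set of $x\in\mathcal G$ at which $|v(x)|\ge\Gamma^{-2}[v]$ for each of the at most $3k^2$ functions $v=v_j$, $v=v_i-v_j$ and $v=z_0$. Then $\mu(\mathcal G_Q)\ge cpw\gtrsim p$.

Fix $x\in\mathcal G_Q$, and view every function as a function of $u$ through the map $u\mapsto x+\eta A_xu$. The first adapted coordinate becomes $\varrho(\omega\cdot u-b)$, where $|\omega|=1$, $\eta/\Gamma\le\varrho\le\eta\Gamma$ and $|b|\le1$. Set
$$h=\frac{\Gamma^3\sigma}{\varrho}\in[\sigma,1],\qquad\tau_j=-\frac{v_j(x)}{\Gamma^3\sigma}.$$
We check that $(\omega,b,h)$ is a frame for $Q$.

- The coefficient norm in adapted coordinates is at most $\Gamma^{14}$ times the coefficient norm in $u$. So for $j\notin Q^+$, the distance in (F1) is at least $Kh/(2\Gamma^{18})\ge4Rh$.
- On $Z$, the function $v_j$ differs from $v_j(x)$ by at most $(R+2)\eta\Gamma[v_j]\le\kappa|v_j(x)|/2$. This gives (F2).
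- For $i\in Q$ and $j\in Q^+\setminus Q$, we have $|\tau_i|\le2/\Gamma$ and $|\tau_i-\tau_j|\ge\Gamma^{-6}$. This gives (F3).

At $u=b\omega$ the first adapted coordinate vanishes, so $|z_Q(b\omega)|\ge\Gamma^{-2}[z_0]/2$. Also $|h\,\partial_\omega z_Q-\Gamma^3\sigma\alpha|\le[z_0]$. Hence
$$he_Q^2\gtrsim\sigma(\sigma|\alpha|+[z_0])^2=\mathcal E(z_Q,\ell_Q,s_Q)/p .$$

For each $x$, apply Lemma 6 to the sets $Q$ with $x\in\mathcal G_Q$. Since there are no arrows, the distinguished index of $Q'$ lies outside $Q^+$, so (5) follows from (F1). We obtain
$$\sum_Q\mathbf 1_{\mathcal G_Q}(x)\,\frac{\mathcal E(z_Q,\ell_Q,s_Q)}{p(\ell_Q)}\lesssim\mathbb E\,\nu(x+\eta A_xU)^2 .$$
Integrating against $\mu$ and applying Lemma 3 with $Y=\eta U$ completes the proof. ∎

## B Proofs of Section 4

***Proof of Theorem 2.*** Some neurons can be made idle at no cost. A neuron with $\ell_i=0$ or $p(\ell_i)=0$ is affine $\mu$-almost everywhere and can be transferred to the skip connection. Two neurons with the same hyperplane can be merged. We may therefore assume that neither $F_\theta$ nor $G$ has such neurons, and that $F_\theta$ has no idle neuron.

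Let $\nu=F_\theta-G$, with $N\ge n$ terms. Let $\rho_i$ be the smallest radius for which the closed $D$-ball about $\ell_i$ contains three indices, counting $i$. Each hyperplane occurs at most twice, so $\rho_i>0$ by Lemma 2(b). Put
$$s_i=\frac{\min\{\rho_i,p(\ell_i)\}}{2K}.$$
The numerator is $1$-Lipschitz with respect to $D$.

*Clusters.* Pair $i$ with $j$ if $D(\ell_i,\ell_j)<2\min(s_i,s_j)$. Since $2s_i<\rho_i$, each index has at most one partner. By the Lipschitz property, an unpaired index $i$ is at distance at least $s_i$ from all others. This partitions the indices into sets $Q$ of size one or two. Each is isolated at scale $s_i$ about any one of its members $i$, which we fix. Let $\nu_Q$ be the sum of the neurons in $Q$.

*Centers.* Go through the indices in order of increasing $\rho_i$. Select an index as a center if its closed ball of radius $\rho_i$ shares no index with the ball of an earlier center. There are at most $N/3$ centers, and every $i$ is within $2\rho_i$ of one.

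Let $Q$ have distinguished member $i$. If $2\rho_i\le p(\ell_i)/\Gamma^2$, assign $Q$ to such a center $\ell^*$, co-orient $Q$ with it, and put $g_Q=\nu_Q-z_Q\operatorname{sgn}\ell^*$. Otherwise $s_i\gtrsim p(\ell_i)$. In that case leave $Q$ unassigned and put $g_Q=\nu_Q-a_Q$, with $a_Q$ the affine function of Proposition 1(c).

In both cases Proposition 1 gives $\|g_Q\|^2\lesssim\mathcal E(z_Q,\ell_i,s_i)$. By Theorem 1,
$$\sum_Q\|g_Q\|^2\lesssim\delta^2 .$$
Discard the sets $Q$ for which $\|g_Q\|^2$ exceeds $40/N$ times this sum, and those containing a neuron of $G$. At most $N/20+2m\le N/10$ indices are lost. Every remaining $Q$ consists of neurons of $F_\theta$ and has $\|g_Q\|\lesssim\delta/\sqrt n$.

*The path.* If a remaining $Q$ is unassigned, shrink its outer weights linearly to zero while adding $a_Q$ to the skip connection. The network moves by at most $\|g_Q\|$, and we are done.

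Otherwise more than $2N/3$ remaining indices are assigned, so some center $\ell^*$ receives at least three of them. Among these we can choose two neurons that make up one or two whole sets $Q$, together with a further set $Q'$.

After rescaling, the two neurons are $\varepsilon_1|w_1|$ and $\varepsilon_2|w_2|$, with $\varepsilon_i=\pm1$. Let $s=\operatorname{sgn}\ell^*$ and $z=\varepsilon_1w_1+\varepsilon_2w_2$. Their error is
$$g=\varepsilon_1|w_1|+\varepsilon_2|w_2|-zs=2\varepsilon_1(sw_1)_-+2\varepsilon_2(sw_2)_- ,$$
where $t_-=\max(-t,0)$. Initially $\|g\|\lesssim\delta/\sqrt n$.

If $\varepsilon_1=\varepsilon_2$, move along $(w_1+tw_2,(1-t)w_2)$ for $0\le t\le1$. This keeps $z$ fixed. By subadditivity of $t\mapsto t_-$, the error never exceeds its initial absolute value at any point. At the end the second neuron is zero and can be made idle.

If $\varepsilon_1=-\varepsilon_2$, add $T\ell^*$ to both $w_1$ and $w_2$, with $T$ increasing from $0$. Again $z$ is fixed. Each $(sw_i)_-$ is replaced by $((sw_i)_--T|\ell^*|)_+$, so $|g|$ does not increase.

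Then, for $0\le t\le1$, add $t\varepsilon_1z_{Q'}$ to the first inner weight while multiplying the outer weights of $Q'$ by $1-t$. By dominated convergence, the error of the two neurons relative to $(z+tz_{Q'})s$ tends to zero as $T\to\infty$, uniformly in $t$. For large $T$, the network therefore stays $\lesssim\delta/\sqrt n$ away from $F_\theta$. At the end the neurons of $Q'$ are idle. ∎

***Proof of Theorem 3.*** We first show that every network $G$ of width $m$ satisfies
$$\inf_{H\in\mathcal V_S}\|G-H\|_*\lesssim\inf_{H\in\mathcal V_S}\|G-H\|=:\delta.\tag{6}$$

Merge the neurons of $G$ that share a hyperplane. Remove those with $\ell_i=0$, $p(\ell_i)=0$ or $D(\ell_i,S)=0$, since they belong to $\mathcal V_S$. Let $\nu$ be $G$ minus its projection onto $\mathcal V_S$. This is a gated network of norm $\delta$, indexed by the neurons of $G$ and by $S$.

Consider the complete graph on the neurons of $G$ and one further vertex $*$. The edge $ij$ has length $D(\ell_i,\ell_j)$. The edge from $i$ to $*$ has length
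$$\min\Big\{D(\ell_i,S),\ \frac{p(\ell_i)}{k\Gamma^2}\Big\}.$$
All lengths are positive. Run Kruskal's algorithm, which repeatedly joins two components by a shortest edge between distinct components. It stops after at most $m$ steps.

Each component $I$ not containing $*$ carries the gate $z_I\operatorname{sgn}\ell_I$. Here $\ell_I$ is one of its members and $z_I=\sum_{i\in I}c_i\ell_i$, with the members co-oriented. Initially these gates sum to $G$ up to an affine function, and at the end none is left. To prove (6), it suffices to show that each step changes their sum, modulo $\mathcal V_S$, by a function with $\|\cdot\|_*\lesssim\delta$.

Suppose that an edge of length $r$ joins $I$ to $I'$, where $*\notin I$. All edges used earlier have length at most $r$, and all edges leaving $I$ have length at least $r$. So $I$ has diameter at most $mr$ and is at distance at least $r$ from every other index of $\nu$. Moreover $mr\le p(\ell_i)/\Gamma^2$ for all $i\in I$, which in particular justifies the co-orientation.

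Put $s=r/(2K)$, and split $I$ into the connected components $Q$ of the relation $D<s$. Each $Q$ is isolated at scale $s$. Theorem 1 gives $\mathcal E(z_Q,\ell_Q,s)\lesssim\delta^2$. By Proposition 1(a),
$$\|z_Q(\operatorname{sgn}\ell_Q-\operatorname{sgn}\ell')\|_*\lesssim\delta\tag{7}$$
for every co-oriented $\ell'$ within distance $mr$ of $\ell_Q$. Applying this with $\ell'=\ell_I$, we may replace the gate of $I$ by $\sum_Qz_Q\operatorname{sgn}\ell_Q$. There are now three cases.

- If $*\notin I'$, apply (7) with $\ell'=\ell_{I'}$. The merged component then carries $(z_I+z_{I'})\operatorname{sgn}\ell_{I'}$.
- Suppose that $*\in I'$, and that the last edge of the tree path from $I$ to $*$ has length $D(\ell_i,\ell')$ for some $\ell'\in S$. Then $\ell'$ is within $mr$ of every $\ell_Q$. By (7), the gate may be replaced by $z_I\operatorname{sgn}\ell'\in\mathcal V_S$.
- Suppose instead that this last edge has length $p(\ell_i)/(k\Gamma^2)$. Then $p(\ell_Q)\le(k\Gamma^2+m)r\lesssim s$ for every $Q$. By Proposition 1(c), the gate may be replaced by an affine function.

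Each replacement costs $\lesssim\delta$ in $\|\cdot\|_*$. This proves (6).

Now suppose that $\|f-G\|<\|f-F\|$. If there is no such $G$, the theorem is trivial. Since $f-F\perp\mathcal V_S$ and $F\in\mathcal V_S$, (6) gives
$$\langle f-F,G-F\rangle\lesssim\operatorname{cor}(f-F)\,\|G-F\| .$$
On the other hand,
$$\langle f-F,G-F\rangle=\frac{\|G-F\|^2+\|f-F\|^2-\|f-G\|^2}{2}\ge\|G-F\|\sqrt{\|f-F\|^2-\|f-G\|^2}.$$
Divide by $\|G-F\|$ and let $\|f-G\|^2$ tend to $\mathcal L_m^*$. ∎

## C Proofs of Section 5

**Lemma 7.** *Let $\theta\in\Theta_n$. There are points $\theta_j$, each reachable from $\theta$ by a path of non-increasing loss in $\Theta_n$, and a set $S$ with $|S|\le n$, such that $F_{\theta_j}$ converges in $L^2(\mu)$ to the orthogonal projection of $f$ onto $\mathcal V_S$.*

*Proof.* Choose reachable points $\theta_j$ whose loss tends to the infimum over all reachable points. After a rescaling that preserves the function,
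$$F_j:=F_{\theta_j}=a_j+\sum_i\varepsilon_{ij}|w_{ij}|,\qquad\varepsilon_{ij}=\pm1 .$$
Write $w_{ij}$ as a nonnegative multiple of some $\ell_{ij}$ with $[\ell_{ij}]=1$. Passing to a subsequence, assume that $\varepsilon_{ij}=\varepsilon_i$ and $\ell_{ij}\to\ell_i$.

The limiting hyperplanes divide the interior of the support into cells. On each compact subset of a cell, $F_j$ is eventually affine. Since $\|F_j\|$ is bounded, these affine functions converge along a subsequence. So $F_j$ converges to a function $F$ almost everywhere, and hence weakly in $L^2(\mu)$.

Let $H=\{\ell_H=0\}$ be a limiting hyperplane that meets the interior of the support. The co-oriented sum of the $\varepsilon_iw_{ij}$ whose hyperplanes tend to $H$ is half the difference of the affine pieces on two cells adjacent across $H$. It therefore has a limit $z_H$, and
$$F=a+\sum_Hz_H\operatorname{sgn}\ell_H$$
for some affine $a$. Let $S$ consist of the $\ell_H$ with $z_H\ne0$. Then $F\in\mathcal V_S$.

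For each such $H$, some neuron $i$ tending to $H$ has $[w_{ij}]$ bounded below along a subsequence. Given an affine $z$, replace $w_{ij}$ by $w_{ij}+t\varepsilon_iz$, and call the resulting network $F_{j,t}$. The derivative of the loss in $t$ is
$$-2\langle f-F_{j,t},\,z\operatorname{sgn}(w_{ij}+t\varepsilon_iz)\rangle .$$
As $j\to\infty$ and $t\to0$, the first factor converges weakly and the second strongly. The limit is $-2\langle f-F,z\operatorname{sgn}\ell_i\rangle$. If it were nonzero, a monotone path would lower the loss of $\theta_j$ by a fixed amount for all large $j$, contradicting the choice of $\theta_j$. The same argument applies to the skip connection. Thus $f-F\perp\mathcal V_S$.

Multiplying the whole network by $1\pm t$ shows in the same way that $\langle f-F_j,F_j\rangle\to0$. Hence $\|F_j\|^2\to\langle f,F\rangle=\|F\|^2$, and the convergence is strong. ∎

***Proof of Theorem 4.*** By taking the constant in the statement large, we may assume that $n$ exceeds any fixed power of $k/\epsilon$.

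(i) Apply Lemma 7, and let $F$ be the limit. If $\|f-F\|^2<\lambda$, then some $\theta_j$ has loss less than $\lambda$, and we are done.

Otherwise $\|f-F\|^2-\mathcal L_m^*\ge\frac\epsilon2\|f-F\|^2>0$. By Theorem 3 and strong convergence, there are an index $j$ and a network $h$ of width three, with $\|h\|=1$, such that
$$\beta:=\langle f-F_{\theta_j},h\rangle\gtrsim\sqrt{\epsilon L},\qquad L:=\mathcal L(\theta_j).$$
We may assume that $L\ge\lambda$. Choose $G$ of width $m$ with $\|G-f\|^2<\lambda$. Then $\|F_{\theta_j}-G\|\le2\sqrt L$.

Apply Theorem 2 a total of $m+3$ times with $\delta=3\sqrt L$, each time to the neurons that have not yet been freed. Their number stays above $n/2$. The total displacement is $\lesssim\sqrt{L/n}$, so the distance to $G$ stays below $\delta$. We obtain a path of networks $F_t$, $0\le t\le1$, in $\Theta_n$. It starts at $\theta_j$, ends with $m+3$ idle neurons, and satisfies
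$$\|F_t-F_0\|<\frac{\beta^2}{4\sqrt L},$$
because $n$ is large. Consequently, for every $t$,
$$\|F_t+\beta h-f\|<\sqrt{L-\beta^2}+\frac{\beta^2}{4\sqrt L}\le\sqrt{L-\beta^2/2}.$$

It follows that the quadratic equation in $\alpha$
$$\|F_t+\alpha h-f\|^2=L-t\beta^2/2$$
has two distinct real roots. The smaller root $\alpha(t)$ is continuous in $t$, and $\alpha(0)=0$. Place the neurons of $h$ in the three spare slots. Then $F_t+\alpha(t)h$ is a path in $\Theta_{n+3}$ with strictly decreasing loss. Its endpoint $F'$ has at most $n-m$ neurons that are not idle.

Place the neurons of $G$ in idle slots, and follow the segment from $F'$ to $G$ by changing only outer weights and the skip connection. The loss is convex on this segment, so it is non-increasing up to its minimum. That minimum is less than $\lambda$. The network at the minimum has at most $n$ neurons that are not idle, and we move them into the first $n$ slots.

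(ii) Put $\lambda'=\lambda/(1+\epsilon/3)$, so that $\lambda'>(1+\epsilon/2)\mathcal L_m^*$. Fix $G$ of width $m$ with loss less than $\lambda'$. By (i), applied with $\epsilon/2$, each of the two given points descends to a point of $\Theta_n$ with loss less than $\lambda'$.

From there, free $m$ neurons using Theorem 2. The network moves by $\lesssim\sqrt{\lambda'/n}$, which is less than $\sqrt\lambda-\sqrt{\lambda'}$, so the loss stays below $\lambda$. Then follow the whole segment to $G$. By convexity the loss again stays below $\lambda$.

Both points are now joined to copies of $G$ padded with idle neurons. These copies are joined to each other, without changing the function, by moving neurons through idle slots. ∎

***Proof of Proposition 2.*** Choose distinct $t_1,\dots,t_n\in(1/2,1)$. Let
$$F_\theta=\varrho\sum_{i=1}^n|x_1-t_i|,$$
with $\varrho>0$ so small that $\|F_\theta\|^2\le\epsilon$. For $w<1/4$, let $h_w$ be the multiple of $|x_1-w|+|x_1+w|-2|x_1|$ with norm one. Put $f=F_\theta+h_w$. Then $\mathcal L(\theta)=1$ and $\mathcal L_3^*\le\epsilon$.

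We claim that there is $\eta\in(0,\epsilon/2)$, independent of $w$, with the following property. If $F$ has width $n+2$ and $\|F-F_\theta\|\le\eta$, then at most two hyperplanes of $F$ meet the part of the cube where $|x_1|\le1/2$.

Otherwise, take a sequence of counterexamples converging to $F_\theta$, with convergent normalized inner weights. Each hyperplane $\{x_1=t_i\}$ must be among the limits, because $F_\theta$ is not affine near any of its points. So $n$ of the hyperplanes eventually avoid that part of the cube, which is a contradiction.

For such an $F$, put $g=F-F_\theta$. On each line parallel to the first axis, $g$ is continuous and piecewise affine on $[-1/2,1/2]$, with at most two knots. Therefore
$$\sup_{|t|\le1/4}|g(t,y)|\le C\Big(\int_{-1/2}^{1/2}g(t,y)^2\,dt\Big)^{1/2}.$$
Indeed, this is clear on any piece of length at least $1/8$. A shorter piece that meets $[-1/4,1/4]$ lies between two pieces of length at least $1/8$, which bound the values at its endpoints.

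Integrating over the lines gives $|\langle g,h_w\rangle|\le C\sqrt w\,\|g\|$. Choose $w$ so small that $2C\sqrt w<\eta$. When $\|g\|=\eta$, the loss of $F$ is then
$$1+\eta^2-2\langle g,h_w\rangle>1 .$$
So a path from $\theta$ in $\Theta_{n+2}\cap\{\mathcal L\le1\}$ has $\|g\|<\eta$ throughout. Along it, $\mathcal L\ge(1-\eta)^2\ge1-\epsilon$. ∎
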